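# Evading the Behavioural Cloning Regulariser: A Sharp Threshold in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Expert demonstrations are often brought into online reinforcement learning (RL) by adding a behavioural cloning (BC) penalty to the control cost. The cost is averaged over the learner's states and the penalty over the expert's. For the linear quadratic regulator (LQR), this objective has been analysed over linear policies. We ask what it prefers when that restriction is lifted, and show that it rewards evasion: a policy can copy the expert on the expert's states while keeping its own trajectory elsewhere. For well-conditioned high-dimensional plants with a linear expert and unlimited demonstrations, we find a sharp threshold for the regularisation weight $\alpha$. It lies at $\log\alpha=\beta$, where $\beta$ is a conditional Chernoff information that is computed by a convex program and can grow linearly with the dimension. Below the threshold, the regulariser raises the optimal value by an exponentially small amount. Above it, the increase has order $\min\{\Delta,\log\alpha\}$, where $\Delta$ is the expert's excess cost. Over linear policies, the increase has order $\Delta$ for every $\alpha\ge1$.

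## 1. Introduction

A BC penalty is meant to keep a learning controller near behaviour that is known to be acceptable. Manna, Naha and Adib Yaghmaie (2025) use one in Expert-Driven Online RL (EDORL), which minimises $J+\frac\alpha2\mathcal R$. Here $J$ is the long-run average cost and $\mathcal R$ is the squared action error on expert states. For LQR with linear policies, they give conditions for linear convergence of policy gradient. They also bound the loss of control performance by a quantity linear in $\alpha$, and read $\alpha$ as a trade-off between imitation and cost.

Linear policies lose nothing when either term is minimised alone, so it is tempting to assume the same for the sum. However, as those authors stress, the two terms use different state distributions. A linear policy must apply one gain to both. A nonlinear policy, such as the ReLU actors in their MuJoCo experiments, can tell which distribution a state came from.

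How large must $\alpha$ be before the regulariser constrains such a policy? We answer this question with four results.

1. A linear policy can be optimal only if it reproduces the expert's state covariance exactly.
2. Over general policies, the regulariser raises the optimal value by at most $O(\log(2n\alpha))$, where $n$ is the state dimension.
3. The increase is exponentially small when $\log\alpha$ is below an explicit exponent $\beta$.
4. A lower bound over all stationary policies, including randomised ones, shows that the threshold $\beta$ is sharp and that the logarithmic order is correct.

Sections 2 and 3 cover earlier work and background. Section 4 constructs the evading policy, Section 5 states the results, and Section 6 works through an example. The proofs are in the appendices.

## 2. Related Work

Cloning losses on demonstration states are a common addition to policy gradient methods (Rajeswaran et al., 2018; Nair et al., 2018). Policy optimisation for LQR is usually analysed over linear gains (Fazel et al., 2018), also when a regulariser is present (Gravell et al., 2019). The closest work is Manna et al. (2025), whose objective we study. Their theorems concern the linear class, and our results do not contradict them. We know of no earlier analysis of this objective's optimum over nonlinear policies.

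**Distribution shift in imitation.** Small error on expert states can produce large error in closed loop (Ross and Bagnell, 2010). Simchowitz et al. (2025) prove exponential compounding for smooth imitators, and show that well-spread demonstrations limit it. Foster et al. (2024) obtain finite-horizon guarantees from the log-loss. In our setting there is no estimation error, the data have full support, and the objective itself selects the shift. This is closer to reward hacking, for which Laidlaw et al. (2025) advocate regularising occupancy measures instead of actions.

**Blindness of score matching.** A squared score error under one distribution can miss a distant mode of another (Wenliang and Kanagawa, 2020). Koehler et al. (2023) relate such failures to isoperimetry. Our construction uses the same qualitative mechanism, but the controller must create the second mode and pay for it. We locate the threshold with tilting arguments from hypothesis testing (Chernoff, 1952; Shannon et al., 1967).

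**Nonlinear control of linear systems.** Nonlinear controllers can beat linear ones under decentralised information (Witsenhausen, 1968), even by an unbounded factor (Mitter and Sahai, 1999). Grover et al. (2013) treat vector versions, and Lu and Li (2026) characterise affine optimality in Witsenhausen's problem. Our separation occurs with one controller that observes the whole state.

## 3. Preliminaries

### 3.1 Notation

We write $|x|$ for the Euclidean norm and $|x|_S^2=x^\top Sx$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A distribution and its density share a symbol, and $\mathcal N(x;\mu,X)$ denotes a Gaussian density. All sets and maps are Borel measurable.

### 3.2 Average-Cost LQR

The plant, input and stage cost are
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad u_k=a_k+z_k,\qquad \tfrac12|x_k|_{R_x}^2+\tfrac12|u_k|_{R_u}^2,
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $(A,B)$ stabilisable and $R_x,R_u\succ0$. A policy draws $a_k\sim\pi(\cdot\mid x_k)$. The exploration noise $z_k$ and the disturbance $w_k$ are fresh, independent, centred Gaussian vectors with fixed covariances.

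As in Manna et al. (2025), $\xi_k=Bz_k+w_k$ has a nonsingular covariance. We choose state coordinates in which it is $I$, so that
$$
x_{k+1}=y_k+\xi_k,\qquad y_k=Ax_k+Ba_k,\qquad \xi_k\sim\mathcal N(0,I).
$$

A policy is *admissible* if it has a stationary state law $\rho_\pi$ under which $x$ and $a$ have finite second moments. This law is unique because the transition density is positive. The average cost $J(\pi)$ is the stationary expectation of the stage cost. For a stabilising linear policy $a=Kx$, we have $\rho_\pi=\mathcal N(0,\Sigma_K)$.

Let $P$ be the stabilising Riccati solution, $K_*$ the optimal gain and $J_*$ its cost. Put $F_*=A+BK_*$, $\Sigma_*=\Sigma_{K_*}$ and $S=R_u+B^\top PB$. The Riccati equation gives
$$
|x|_{R_x}^2+|a|_{R_u}^2+|Ax+Ba|_P^2=|x|_P^2+|a-K_*x|_S^2 .
$$
Taking stationary expectations, every admissible policy satisfies
$$
J(\pi)-J_*=\tfrac12\mathbb E|v|_S^2,\qquad v=a-K_*x. \tag{1}
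$$

## 4. Proposed Switching Policy

### 4.1 Problem Setup

The expert plays $u=K_ex+z$, where $F_e=A+BK_e$ is stable. Its stationary law is $\nu=\mathcal N(0,G)$ and its excess cost is $\Delta=J(K_e)-J_*$.

We give the regulariser an exact model of the expert and unlimited demonstrations. Without this, the question would be trivial, since a policy could fit finitely many states and equal $K_*x$ everywhere else. The EDORL loss, shifted by $J_*$, is then
$$
\mathcal L_\alpha(\pi)=J(\pi)-J_*+\frac\alpha2\mathcal R(\pi),\qquad
\mathcal R(\pi)=\mathbb E_{x\sim\nu,\;a\sim\pi(\cdot\mid x)}|a-K_ex|^2 .
$$
Let $V(\alpha)$ and $V_{\rm lin}(\alpha)$ be its infima over admissible policies and over stabilising linear policies. Copying the expert shows that $0\le V\le V_{\rm lin}\le\Delta$.

**Assumption 1 (Conditioning).** For some $\kappa\ge2$,
$$
\|\Sigma_*\|,\ \|G\|,\ \|S\|,\ \|S^{-1}\|,\ \|B\|,\ 1/\|B\|,\ \|K_e-K_*\|\ \le\ \kappa .
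$$

Every problem with $B\ne0$ satisfies this for some $\kappa$, and full actuation is not required. We assume it throughout. The symbols $c$ and $C$ denote positive constants that depend **only on $\kappa$** and may change between occurrences. For example, $\Delta\le Cn$ by (1).

### 4.2 Policy Construction

Choose $\bar u$ with $|\bar u|\le\kappa$ such that $b=B\bar u$ is a unit vector. The construction takes two probabilities $0<\delta\le p\le\frac12$ and a set $T_0$ with $\nu(T_0)\le p$. Define $r$ by $\nu(|b^\top x|>r)=p$, and put
$$
N=n+\log(1/\delta),\qquad L=r+\sqrt{2\log(1/\delta)} .
$$
By Gaussian concentration, we can choose $M=C\sqrt N$ with $\mathbb E_\nu[(1+|x|^2)\mathbf 1_{|x|>M}]\le\delta$. Let
$$
T=T_0\cup\{|b^\top x|>r\}\cup\{\|x\|_\infty>M\}.
$$
Call $y$ *hidden* if $\mathbb P(y+\xi\notin T_0)\le\delta$. With $\operatorname{sgn}0=1$, the policy is
$$
\pi(x)=\begin{cases}
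K_ex, & x\notin T,\\
K_*x, & x\in T\text{ and }F_*x\text{ is hidden},\\
K_*x+L\operatorname{sgn}(b^\top F_*x)\,\bar u, & \text{otherwise.}
\end{cases} \tag{2}
$$

The regulariser sees little of $T$, since $\nu(T)\le3p$. Inside $T$, the policy acts optimally unless that would risk an exit, in which case it adds a pulse. Entries into $T$ are rare, but exits are far rarer when $\delta\ll p$. The closed loop therefore spends almost all its time in $T$.

## 5. Theoretical Analysis

### 5.1 Linear Policies

**Proposition 1 (Suboptimality of linear policies).**

(i) If $\alpha>0$ and a linear policy $K$ attains $V(\alpha)$, then $\Sigma_K=G$. Moreover, $K=K_e$ is possible only if $K_e=K_*$.

(ii) If $\alpha\ge1$, then $V_{\rm lin}(\alpha)\ge\Delta/(2\kappa^3)$.

*Proof.* See Appendix B.

### 5.2 The Threshold Exponent

Under the optimal controller, the predicted state $y=F_*x$ has covariance $Y=\Sigma_*-I$. For $\Theta\in\mathbb R^{n\times n}$ and $W\succ0$, put $X=W+\Theta\Theta^\top$ and define
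$$
\begin{aligned}
\mathcal I_e&=\mathrm{KL}\big(\mathcal N(0,X)\,\|\,\mathcal N(0,G)\big),\\
\mathcal I_o&=\tfrac12\|\Theta-Y^{1/2}\|_F^2+\mathrm{KL}\big(\mathcal N(0,W)\,\|\,\mathcal N(0,I)\big),\\
\beta&=\min_{\Theta,W}\max\{\mathcal I_e,\mathcal I_o\}.
\end{aligned} \tag{3}
$$

The term $\mathcal I_e$ measures how unlikely states of covariance $X$ are under the expert. The term $\mathcal I_o$ measures how unlikely it is that *one* noise step produces them from a typical $y$. The ordinary Chernoff information between $\nu$ and $\mathcal N(0,\Sigma_*)$ also lets $y$ be atypical, so it is at most $\beta$. The conditional version is the relevant one because the controller sees $y$ coming and can intervene.

**Lemma 1 (Size of the exponent).** Problem (3) is convex in $(X,\Theta)$, and
$$
c\|G-\Sigma_*\|_F^2\le\beta\le C\|G-\Sigma_*\|_F^2,\qquad \beta\le C\Delta .
$$
Taking $j$ independent copies of a problem multiplies $\beta$ by $j$.

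*Proof.* See Appendix C.

### 5.3 Upper and Lower Bounds

**Theorem 1 (Evasion).** Let $\alpha\ge1$.

(i) $V(\alpha)\le C\log(2n\alpha)$.

(ii) If $g:=\sqrt\beta-\sqrt{\log\alpha}\ge C\sqrt{\log 2n}$, then $V(\alpha)\le e^{-cg^2}$.

Both bounds are achieved by policies of the form (2). They are also achieved by ReLU networks with two hidden layers, of width $O(n+m)$ in case (i).

*Proof.* See Appendix E.

For the converse, we first show that every policy with a small cloning loss has the structure of (2). It follows the expert outside a set that the data rarely visit and the learner rarely leaves.

**Lemma 2 (Structure of policies with small cloning loss).** Let $\pi$ be admissible, $h=\rho_\pi/\nu$ and $T=\{h>2\}$. Let $(x,a,x')$ be a stationary transition under $\pi$. Each of
$$
\operatorname{Var}_\nu\min\{h,2\},\qquad \nu(T),\qquad \mathbb P(x\in T,\,x'\notin T),\qquad \mathbb E\big[\mathbf 1_{x\notin T}|a-K_ex|^2\big]
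$$
is at most $C\mathcal R(\pi)$.

*Proof.* See Appendix F.

**Theorem 2 (Limits of evasion).** Let $\alpha\ge1$ and suppose $g:=\sqrt{\log\alpha}-\sqrt\beta\ge C\sqrt{\log2n}$. Every admissible policy with $\mathcal L_\alpha(\pi)\le\Delta$ satisfies
$$
J(\pi)-J_*\ \ge\ \rho_\pi(T^c)\,\Delta+\rho_\pi(T)\,cg^2-e^{-g^2/8},
$$
with $T$ as in Lemma 2. In particular, $V(\alpha)\ge\min\{\Delta,cg^2\}-e^{-g^2/8}$.

*Proof.* See Appendix G.

**Corollary 1 (Sharp threshold).** Fix $\epsilon\in(0,1)$. Along any sequence of problems with $\kappa$ fixed and $\beta/\log2n\to\infty$, the following eventually hold for all $\alpha\ge1$.

(i) If $\log\alpha\le(1-\epsilon)\beta$, then $V(\alpha)\le e^{-c\epsilon^2\beta}$.

(ii) If $\log\alpha\ge(1+\epsilon)\beta$, then $c\epsilon^2\min\{\Delta,\log\alpha\}\le V(\alpha)\le C\min\{\Delta,\log\alpha\}$.

(iii) If $\log\alpha\ge C\Delta$, then $\Delta-\alpha^{-1/32}\le V(\alpha)\le\Delta$.

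*Proof.* Apply Theorems 1 and 2, using $V\le\Delta$ and $\beta\le C\Delta$. In the three cases, $g$ is at least $\frac\epsilon2\sqrt\beta$, $\frac\epsilon4\sqrt{\log\alpha}$ and $\frac12\sqrt{\log\alpha}$, respectively. ∎

**Remark 1 (Behaviour below the threshold).** Suppose $\mathcal L_\alpha(\pi)\le\eta$. By (1), the policy's stationary actions satisfy $\mathbb E|a-K_*x|^2\le2\kappa\eta$, so in the long run it acts as the unregularised controller. Now start both $\pi$ and the expert from $\nu$. By the chain rule and (11) below, the KL divergence from the expert's state trajectory to the learner's over $k$ steps is at most $k\kappa^2\eta/\alpha$. Below the threshold, $\eta$ can be exponentially small. Such a policy passes for the expert for an exponentially long time and then abandons it. The same bound shows that the effect relies on the average-cost criterion, since it cannot occur on short episodes started from $\nu$.

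**Remark 2 (A remedy).** If the penalty is averaged over $\rho_\pi$ instead of $\nu$, the objective is again an LQR cost. Its minimiser is linear, and comparison with the expert gives $\mathbb E_{\rho_\pi}|a-K_ex|^2\le2\Delta/\alpha$. This requires the expert model to be accurate on the learner's states.

## 6. Worked Example

Take $A=B=R_u=I_n$, $R_x=\frac12I_n$, unit disturbance covariance and no exploration noise. Then $K_*=-\frac12I$, $\Sigma_*=\frac43I$ and $J_*=n/2$. The sluggish expert $K_e=-\frac15I$ has $G=\frac{25}9I$ and $\Delta=n/4$.

For one coordinate, the optimality conditions (7) give $X=W+W^2/3$. The equation $\mathcal I_e=\mathcal I_o$ has the relevant root $W\approx1.303$. Hence $\beta\approx0.0345\,n$, while the ordinary Chernoff information is about $0.0334\,n$. As $n\to\infty$, our results give the following.

| Weight | Linear policies | All policies |
|---|---|---|
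| $1\le\alpha\le e^{0.034n}$ | order $n$ | at most $e^{-cn}$ |
| $\alpha\ge e^{0.035n}$ | order $n$ | order $n$ |
| $\alpha\ge e^{Cn}$ | $n/4-o(1)$ | $n/4-o(1)$ |

## 7. Conclusion

In high-dimensional LQR, the trade-off that a moderate cloning weight appears to provide comes from the restriction to linear policies. Over general policies, the regulariser has almost no effect on the optimal value until $\log\alpha$ reaches $\beta$, and only a logarithmic effect afterwards.

These are statements about the objective. We have not shown that gradient training finds the evading policies, and we have not bounded the weights of the networks that represent them. Both questions remain open, as does the exact growth of $V$ just above the threshold.

## Appendix A. Auxiliary Results

We use three published facts.

- **Gaussian maximal correlation** (Gebelein, 1941; Kolmogorov and Rozanov, 1960). Square-integrable functions of two jointly Gaussian vectors have correlation at most the largest canonical correlation of the vectors.
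- **Hanson–Wright inequality** (Rudelson and Vershynin, 2013). For standard Gaussian $\zeta$, $\mathbb P(|\zeta^\top U\zeta-\operatorname{Tr}U|>u)\le2\exp(-c\min\{u^2/\|U\|_F^2,\,u/\|U\|\})$.
- **Universal approximation** (Leshno et al., 1993). ReLU networks with one hidden layer approximate every continuous function uniformly on compact sets. By Lusin's theorem, every measurable function is therefore an almost-everywhere limit of such networks.

**Decay.** Put $\theta=\sqrt{1-1/\kappa}$. For $(F,\Sigma)=(F_*,\Sigma_*)$ or $(F_e,G)$, we have $I\preceq\Sigma\preceq\kappa I$ and $F\Sigma F^\top=\Sigma-I\preceq\theta^2\Sigma$. Hence
$$
\|\Sigma^{-1/2}F\Sigma^{1/2}\|\le\theta,\qquad \|F^j\|\le\sqrt\kappa\,\theta^j. \tag{4}
$$

**Depth.** For a set $T$, define $D_T(y)=\sqrt{-\log\mathbb P(y+\xi\notin T)}$. The standard Gaussian shift estimate gives
$$
D_T(y+\mu)\ge D_T(y)-|\mu|. \tag{5}
$$
Indeed, a change of measure and Hölder's inequality yield, for $q>1$,
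$$
\mathbb P(y+\mu+\xi\notin T)\le\mathbb P(y+\xi\notin T)^{1-1/q}e^{(q-1)|\mu|^2/2}.
$$
If $0<|\mu|<D_T(y)<\infty$, take $q=D_T(y)/|\mu|$. The other cases are immediate.

**Gaussian likelihood ratios.** Let $\tau_i$ be the eigenvalues of $X_2^{-1}X_1$. Under $\mathcal N(0,X_1)$, the log-likelihood ratio against $\mathcal N(0,X_2)$ has mean $\frac12\sum_i(\tau_i-1-\log\tau_i)$ and variance $\frac12\sum_i(\tau_i-1)^2$. Integrating $(t-1)/t$ from $1$ to $\tau$ gives
$$
\frac{(\tau-1)^2}{2\max\{1,\tau\}}\le\tau-1-\log\tau\le\frac{(\tau-1)^2}{2\min\{1,\tau\}}. \tag{6}
$$

**Lemma 3 (Bounded perturbations).** If $K$ is stabilising and $\psi$ is bounded, then $Kx+\psi(x)$ is admissible. If uniformly bounded maps $\psi_j$ converge almost everywhere to $\psi$, then the stationary laws converge in total variation with bounded fourth moments, and $J$ and $\mathcal R$ converge.

*Proof.* Put $F=A+BK$. Started at zero, $x_k$ is a Gaussian vector of bounded covariance plus a uniformly bounded vector, so its moments are bounded in $k$. The chain $y\mapsto F(y+\xi)+B\psi(y+\xi)$ is Feller because $\xi$ has a density. The Krylov–Bogoliubov argument therefore gives a stationary law with finite moments, bounded in terms of $\sup|\psi|$.

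For the sequence, the stationary laws of $y$ are tight. Along any weakly convergent subsequence, their Gaussian convolutions $\rho_j$ converge pointwise, and hence in $L^1$ by Scheffé's lemma. Passing to the limit in
$$
\rho_j(x')=\int\rho_j(x)\,\mathcal N\big(x';Fx+B\psi_j(x),I\big)\,dx
$$
identifies the limit as the unique stationary law for $\psi$. Uniform integrability gives convergence of $J$, and dominated convergence gives that of $\mathcal R$. ∎

## Appendix B. Proof of Proposition 1

(i) Let $F=A+BK$, let $P_K=R_x+K^\top R_uK+F^\top P_KF$, and put $E_K=R_uK+B^\top P_KF$. For bounded $\psi$, let $\pi_t(x)=Kx+t\psi(x)$. The calculation behind (1), with $P_K$ in place of $P$, gives
$$
J(\pi_t)-J(K)=\mathbb E_{\rho_{\pi_t}}\Big[t\,\psi^\top E_Kx+\tfrac{t^2}2|\psi|^2_{R_u+B^\top P_KB}\Big].
$$
By Lemma 3, the derivative of $\mathcal L_\alpha(\pi_t)$ at $t=0$ is
$$
\int\psi(x)^\top\big[\rho_K(x)E_Kx+\alpha\nu(x)(K-K_e)x\big]\,dx .
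$$
At a minimiser this vanishes for every $\psi$, so the bracket is identically zero.

If $K=K_e$, then $\Sigma_K=G$ and $E_K=0$, which forces $K=K_*$. Otherwise $(K-K_e)x\ne0$ outside a proper subspace, and $\rho_K/\nu$ must be constant along the ray through each such $x$. Thus $x^\top(\Sigma_K^{-1}-G^{-1})x=0$ on a dense set, and $\Sigma_K=G$.

(ii) Since $\Sigma_K,G\succeq I$, equation (1) gives
$$
\mathcal L_\alpha(K)\ge\frac{\|K-K_*\|_F^2+\|K-K_e\|_F^2}{2\kappa}\ge\frac{\|K_e-K_*\|_F^2}{4\kappa}\ge\frac\Delta{2\kappa^3}. \qquad∎
$$

## Appendix C. Proof of Lemma 1

The minimum in (3) exists because $\mathcal I_o$ has compact sublevel sets. The function $\mathcal I_e$ is convex in $X$, and
$$
2\mathcal I_o=\operatorname{Tr}X-2\operatorname{Tr}(\Theta^\top Y^{1/2})+\operatorname{Tr}Y-n-\log\det\begin{bmatrix}X&\Theta\\\Theta^\top&I\end{bmatrix}
$$
is convex in $(X,\Theta)$. A point is therefore optimal exactly when $(1-s)\nabla\mathcal I_e+s\nabla\mathcal I_o=0$ for some $s\in[0,1]$ that puts weight only on functions attaining the maximum.

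Suppose $\beta>0$. Each function has zero gradient only where it vanishes, so $0<s<1$ and $\mathcal I_e=\mathcal I_o=\beta$. The derivatives in $\Theta$ and $X$ give
$$
\Theta=WY^{1/2},\qquad H:=(1-s)X^{-1}+sW^{-1}=(1-s)G^{-1}+sI. \tag{7}
$$
Since $W\preceq X$ and $G\succeq I$, we obtain $W^{-1}\succeq H\succeq G^{-1}$. Consequently
$$
\|W\|\le\kappa,\qquad \|X\|=\|W+WYW\|\le C. \tag{8}
$$
If $\beta=0$, then $W=I$, $\Theta=Y^{1/2}$ and $X=G$, so (7) and (8) hold with $s=\frac12$. Block-diagonal copies of a solution satisfy the same optimality conditions, which proves the claim about copies.

Taking $W=I$ and $\Theta=Y^{1/2}$ in (3) and using (6) gives $\beta\le C\|G-\Sigma_*\|_F^2$.

For the reverse bound, let $\zeta$ be a standard Gaussian vector independent of $\xi$. Then $\mathcal I_o$ is the divergence between the laws of $(\zeta,\Theta\zeta+W^{1/2}\xi)$ and $(\zeta,Y^{1/2}\zeta+\xi)$. By data processing, it is at least $\mathrm{KL}(\mathcal N(0,X)\|\mathcal N(0,\Sigma_*))$. At the optimum, (6) and (8) therefore bound both $\|X-G\|_F^2$ and $\|X-\Sigma_*\|_F^2$ by $C\beta$.

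Finally,
$$
G-\Sigma_*=F_*(G-\Sigma_*)F_*^\top+F_eGF_e^\top-F_*GF_*^\top .
$$
Iterating and using (4) gives $\|G-\Sigma_*\|_F^2\le C\|K_e-K_*\|_F^2\le C\Delta$. ∎

## Appendix D. The Underlying Testing Problem

**Lemma 4 (Conditional testing).** Let $y^*\sim\mathcal N(0,Y)$.

(a) For every $\mu\in\mathbb R^n$ and $0<\ell<\sqrt\beta$, there is a set $T_\mu$ with
$$
\nu(T_\mu)\le e^{-\ell^2},\qquad \mathbb P\big(D_{T_\mu}(y^*+\mu)<\ell\big)\le3e^{-c(\sqrt\beta-\ell)^2}.
$$

(b) There is $C_1=C_1(\kappa)$ such that every set $T$ with $\nu(T)\le e^{-(\sqrt\beta+C_1)^2}$ satisfies $\mathbb P(D_T(y^*)\le\sqrt\beta+C_1)\ge\frac78$.

*Proof.* Take $X,W,s,H$ from (7). Put $\bar\mu=sH^{-1}\mu$ and
$$
\Lambda_e(x)=\log\frac{\mathcal N(x;\bar\mu,X)}{\mathcal N(x;0,G)},\qquad
\Lambda_o(x,y)=\log\frac{\mathcal N(x;Wy+\bar\mu,W)}{\mathcal N(x;y+\mu,I)} .
$$
Let $\gamma$ be the law under which $y\sim\mathcal N(0,Y)$ and $x\mid y\sim\mathcal N(Wy,W)$. Its $x$-marginal is $\mathcal N(0,X)$. When $\mu=0$, both ratios have mean $\beta$ under $\gamma$.

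(a) By (7), all terms involving $x$ cancel in $\Gamma:=(1-s)\Lambda_e+s\Lambda_o$. What remains is
$$
\Gamma(y)=\beta+\tfrac s2\big[y^\top(I-W)y-\operatorname{Tr}((I-W)Y)\big]+\big[\mu^\top Qy+\tfrac12\mu^\top Q\mu\big],
$$
where $Q=sI-s^2H^{-1}$. The constant is identified by taking the $\gamma$-mean at $\mu=0$. Since $H\succeq sI$, we have $0\preceq Q\preceq I$.

Let $T_\mu=\{\Lambda_e\ge\ell^2\}$. Markov's inequality for $e^{\Lambda_e}$ gives $\nu(T_\mu)\le e^{-\ell^2}$. If $\Gamma(y)\ge\ell^2$, then $x\notin T_\mu$ implies $\Lambda_o>\ell^2$. That event has probability at most $e^{-\ell^2}$ under $\mathcal N(y+\mu,I)$, so $D_{T_\mu}(y+\mu)\ge\ell$.

It remains to bound $\mathbb P(\Gamma(y^*)<\ell^2)$. Put $u=\beta-\ell^2$ and $U=Y^{1/2}(I-W)Y^{1/2}$. Then $\|U\|\le C$, and
$$
\|U\|_F^2\le\kappa\|\Theta-Y^{1/2}\|_F^2\le2\kappa\beta .
$$
By the Hanson–Wright inequality, the first bracket in $\Gamma$ is below $-u$ with probability at most $2e^{-c\min\{u^2/\beta,u\}}$.

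The second bracket, $Z$, is Gaussian with $\operatorname{Var}Z\le\kappa\mu^\top Q\mu=2\kappa\,\mathbb EZ$. Hence $\mathbb Ee^{-Z/\kappa}\le1$ and $\mathbb P(Z<-u/2)\le e^{-u/(2\kappa)}$. Both $u$ and $u^2/\beta$ are at least $(\sqrt\beta-\ell)^2$, which proves (a).

(b) Take $\mu=0$ and write $y=Y^{1/2}\zeta$ with $\zeta$ standard Gaussian. Then $\Lambda_o$ is the log-likelihood ratio of the $\gamma$-law of $(\zeta,x-y)$ against $\mathcal N(0,I_{2n})$. By (6) and (8), both ratios have variance at most $C\beta$ under $\gamma$.

By Chebyshev's inequality, for $\beta'=\beta+C\sqrt\beta$ the event $\mathcal A=\{\Lambda_e\le\beta',\,\Lambda_o\le\beta'\}$ has $\gamma$-probability at least $\frac{31}{32}$. Choose $C_1$ so that $(\sqrt\beta+C_1)^2\ge\beta'+\log32$. Then
$$
\gamma(\mathcal A,\,x\in T)\le e^{\beta'}\nu(T)\le\tfrac1{32},\qquad\text{so}\qquad\gamma(\mathcal A,\,x\notin T)\ge\tfrac{15}{16}.
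$$
Thus $\gamma(\mathcal A,\,x\notin T\mid y)\ge\frac12$ on a set of $y$ of probability at least $\frac78$. For these $y$, the bound on $\Lambda_o$ gives $\mathbb P(y+\xi\notin T)\ge\frac12e^{-\beta'}$, and hence $D_T(y)\le\sqrt\beta+C_1$. ∎

## Appendix E. Proof of Theorem 1

Let $\pi$ be the policy (2). We have $L^2\le C\log(1/\delta)$ and $|v|\le CN$ everywhere, so $\pi$ is admissible by Lemma 3. Write $\rho=\rho_\pi$. Take $t=\lceil C\log2N\rceil$, with $C$ large enough that $N\theta^t$ is below any constant required below. Note that $L$ and $t$ do not depend on $T_0$.

*Step 1 (cloning loss).* The policy equals the expert outside $T$. By the choice of $M$,
$$
\mathcal R(\pi)\le C\,\mathbb E_\nu\big[\mathbf 1_T(|x|^2+L^2)\big]\le CNp .
$$

*Step 2 (time outside $T$).* From every $x\in T$, the next state leaves $T$ with probability at most $\delta$. In the second case of (2), this is the definition of a hidden point. In the third case, $|b^\top y|\ge r+\sqrt{2\log(1/\delta)}$, and the Gaussian tail bound applies.

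From $x_0\notin T$, the chain agrees with the expert's chain until it enters $T$. Under the expert, $b^\top x_t$ is Gaussian with variance at least $(1-\theta^{2t})b^\top Gb$. A nonzero mean only increases its probability of lying outside $[-r,r]$. The chain therefore enters $T$ within $t$ steps with probability at least
$$
\mathbb P\big(|Z|>u(1-\theta^{2t})^{-1/2}\big),\qquad Z\sim\mathcal N(0,1),\quad \mathbb P(|Z|>u)=p .
$$
Here $u^2\le2N$, and by Mills' inequality the density of $|Z|$ beyond $u$ is at most $(1+u)p$. By the choice of $t$, the entry probability is at least $p/2$.

In stationarity, entries and exits have the same probability per step, which is at most $\delta$. Hence
$$
\rho(T^c)\le2t\delta/p. \tag{9}
$$
Combining (1), (9) and Step 1 gives
$$
\mathcal L_\alpha(\pi)\le C\Big[N^3\delta/p+\alpha Np+\log(1/\delta)\,\rho(F_*x\text{ is not hidden})\Big]. \tag{10}
$$

*Step 3 (logarithmic bound).* Take $T_0=\varnothing$, $p=(2n\alpha)^{-2}$ and $\delta=(2n\alpha)^{-5}$. Then $N\le12n\alpha$, and (10) proves (i).

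*Step 4 (below the threshold).* Put $\lambda=\sqrt{\log\alpha}$ and
$$
p=e^{-(\lambda+g/4)^2},\qquad \delta=e^{-(\lambda+g/2)^2},\qquad \ell=\lambda+3g/4 .
$$
Since $\beta\le Cn$, we have $N\le Cn$ and $3^t\le(2n)^C$. We make the set $T_0$ insensitive to recent pulses by defining
$$
\mathcal M=\Big\{L\sum_{j=1}^t\sigma_jF_*^jb:\ \sigma\in\{-1,0,1\}^t\Big\},\qquad T_0=\bigcup_{\mu\in\mathcal M}T_\mu,
$$
with $T_\mu$ from Lemma 4(a). Then $\nu(T_0)\le3^te^{-\ell^2}\le p$, provided the constant in the hypothesis on $g$ is large enough.

For the two-sided stationary chain,
$$
F_*x_0=y^*+\sum_{j\ge1}F_*^jBv_{-j},\qquad y^*=\sum_{j\ge1}F_*^j\xi_{-j}\sim\mathcal N(0,Y).
$$
If $x_{-1},\dots,x_{-t}\in T$, the first $t$ input terms sum to an element of $\mathcal M$. By (4), the remaining terms have total norm at most $1$. If also $D_{T_\mu}(y^*+\mu)\ge\ell$ for every $\mu\in\mathcal M$, then (5) gives
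$$
D_{T_0}(F_*x_0)\ge\ell-1\ge\lambda+g/2,
$$
so $F_*x_0$ is hidden. By (9), Lemma 4(a) and a union bound,
$$
\rho(F_*x\text{ is not hidden})\le2t^2\delta/p+3^{t+1}e^{-cg^2}.
$$
Both $\delta/p$ and $\alpha p$ are at most $e^{-g^2/16}$. Thus (10) is at most $(2n)^Ce^{-cg^2}$. The hypothesis on $g$ absorbs the prefactor, which proves (ii).

*Step 5 (networks).* The bounded map $v(x)=\pi(x)-K_*x$ is an almost-everywhere limit of networks with one hidden layer. A second hidden layer clips their outputs to a fixed box containing the range of $v$. The term $K_*x$ passes through both layers by the identity $u=u_+-(-u)_+$. By Lemma 3, the losses converge to $\mathcal L_\alpha(\pi)$, so both bounds hold for networks after adjusting the constants.

For the policy in Step 3, an explicit sequence is available. Put
$$
\omega=(|b^\top x|-r)_++\sum_{i=1}^n(|x_i|-M)_+,\qquad
\phi_j=L\operatorname{clip}_{[-1,1]}(1+jb^\top F_*x)\,\bar u ,
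$$
and let $U_j=(K_e-K_*)x-\phi_j$. The network
$$
\pi_j(x)=K_*x+\phi_j+(U_j-j\omega\mathbf 1)_+-(-U_j-j\omega\mathbf 1)_+
$$
has two hidden layers of width $O(n+m)$. It converges pointwise to $\pi$, because $\omega$ vanishes exactly on $T^c$. For large $j$, the last two terms vanish whenever $\|x\|_\infty>2M$. Hence $\pi_j-K_*x$ is uniformly bounded, and Lemma 3 applies again. ∎

## Appendix F. Proof of Lemma 2

Assume $\mathcal R(\pi)<\infty$ and write $\rho=\rho_\pi$. Let $f$ and $f_e$ be the transition densities of the policy and the expert. Let $\mathbb E_e$ denote expectation under $\nu(x)f_e(x,x')$. Convexity of the KL divergence gives
$$
\mathbb E_e\log(f_e/f)\le\tfrac12\|B\|^2\mathcal R(\pi)=:\eta. \tag{11}
$$

*Step 1 (the ratio $h$ varies slowly along expert transitions).* Define
$$
Z_1=f/f_e,\qquad Z_2=Z_1\,h(x)/h(x').
$$
Clearly $\mathbb E_eZ_1=1$. Stationarity of $\rho$ gives
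$$
\mathbb E_eZ_2=\iint\frac{\rho(x)f(x,x')}{h(x')}\,dx\,dx'=\int\frac{\rho(x')}{h(x')}\,dx'=1 .
$$
The density $\rho(x)=\mathbb E\,\mathcal N(x;y,I)$ is bounded. By Jensen's inequality, its logarithm is bounded below by a quadratic. Hence $\log h$ is $\nu$-integrable, and stationarity of $\nu$ gives $\mathbb E_e\log Z_2=\mathbb E_e\log Z_1$. Therefore
$$
\mathbb E_e[Z_i-1-\log Z_i]\le\eta,\qquad i=1,2. \tag{12}
$$
We have $z-1-\log z\ge\frac13\min\{1,\log^2z\}$ and $h(x')/h(x)=Z_1/Z_2$. It follows that
$$
\mathbb E_e\min\big\{1,|\log h(x')-\log h(x)|^2\big\}\le12\eta .
$$

*Step 2 (mixing of the expert).* Put $\tilde h=\min\{h,2\}$. It takes values in $[0,2]$ and is a 2-Lipschitz function of $\log h$. By (4), the canonical correlations of an expert transition are at most $\theta$. Hence
$$
2(1-\theta)\operatorname{Var}_\nu\tilde h\le\mathbb E_e|\tilde h(x')-\tilde h(x)|^2\le48\eta .
$$
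This is the first bound. The second follows from Chebyshev's inequality, since $\mathbb E_\nu\tilde h\le1$ and $\tilde h=2$ on $T$.

*Step 3 (flow balance).* Exits from $T$ and entries into $T$ have equal stationary probability, and $\rho\le2\nu$ on $T^c$. Using $z\le2+2(z-1-\log z)$ and (12),
$$
\mathbb P(x\in T,x'\notin T)=\mathbb P(x\notin T,x'\in T)\le2\,\mathbb E_e[Z_1\mathbf 1_T(x')]\le4\nu(T)+4\eta .
$$
This is the third bound. The fourth quantity is at most $2\mathcal R(\pi)$, again because $\rho\le2\nu$ on $T^c$. ∎

## Appendix G. Proof of Theorem 2

Write $\rho=\rho_\pi$, and put
$$
\ell=\sqrt\beta+g/2,\qquad \varepsilon=e^{-\ell^2-g^2/2}\le e^{-3g^2/4}.
$$
We have $\mathcal R(\pi)\le2\Delta/\alpha\le Cn/\alpha$ and $\log\alpha-\ell^2\ge3g^2/4$. By the hypothesis on $g$, all four quantities in Lemma 2 are therefore at most $\varepsilon$. We bound the two parts of (1) separately.

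*Step 1 (cost outside $T$).* Let $q(x)=\frac12|(K_e-K_*)x|_S^2$. Then $\mathbb E_\nu q=\Delta$ and $\mathbb E_\nu q^2\le3\Delta^2$. With $\tilde h=\min\{h,2\}$, we have $\mathbb E_\nu\tilde h\ge\rho(T^c)$. The Cauchy–Schwarz inequality gives
$$
\mathbb E_\rho[\mathbf 1_{T^c}q]=\mathbb E_\nu[\tilde hq]-2\mathbb E_\nu[\mathbf 1_Tq]\ge\rho(T^c)\Delta-C\Delta\sqrt\varepsilon .
$$
Also $\frac12|v|_S^2\ge q-\sqrt{2\kappa q}\,|a-K_ex|$ and $\mathbb E_\rho[\mathbf 1_{T^c}q]\le2\Delta$. A second application of Cauchy–Schwarz yields
$$
\tfrac12\mathbb E\big[\mathbf 1_{T^c}|v|_S^2\big]\ge\rho(T^c)\Delta-Cn\sqrt\varepsilon. \tag{13}
$$

*Step 2 (cost inside $T$).* We claim that
$$
\tfrac12\mathbb E\big[\mathbf 1_T|v|_S^2\big]\ge cg^2\big(\rho(T)-e^{-g^2/4}\big). \tag{14}
$$
We may assume $\rho(T)\ge e^{-g^2/4}$. Let $\mathbb P'$ be the law of the stationary chain conditioned on $x_0\in T$. Under $\mathbb P'$, the vectors $\xi_0,\xi_1,\dots$ remain independent and standard Gaussian.

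By (1), $\mathbb E|v|^2\le2\kappa\Delta$. Together with (4), this gives $\mathbb E|x_0|^2\le Cn$, and hence $\mathbb E'|x_0|^2\le Cne^{g^2/4}$.

Let $t=\lceil Cg^2\rceil$, and draw an independent $\tilde x\sim\mathcal N(0,\Sigma_*)$. Under $\mathbb P'$,
$$
y^*:=F_*^{t+1}\tilde x+\sum_{j=1}^tF_*^j\xi_{t-j}\sim\mathcal N(0,Y),\qquad
y_t-y^*=F_*^{t+1}(x_0-\tilde x)+\sum_{j=0}^tF_*^jBv_{t-j}.
$$
Each of the following events has $\mathbb P'$-probability at most $\frac18$.

1. The chain leaves $T$ by time $t$. Its probability is at most $t\varepsilon/\rho(T)\le te^{-g^2/2}$.
2. $x_t\in T$ and $D_T(y_t)<\ell$. On this event an exit follows with probability at least $e^{-\ell^2}$, so its probability is at most $e^{\ell^2}\varepsilon/\rho(T)\le e^{-g^2/4}$.
3. $D_T(y^*)>\sqrt\beta+C_1$. Lemma 4(b) applies because $\nu(T)\le e^{-\ell^2}$.
4. $|F_*^{t+1}(x_0-\tilde x)|>1$. This follows from (4), Markov's inequality and the choice of $t$.

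When none of them occurs, (5) gives $|y_t-y^*|\ge g/2-C_1$. By (4), with $\mathbb P'$-probability at least $\frac12$,
$$
\sum_{j=0}^t\theta^j\,\mathbf 1_T(x_{t-j})\,|v_{t-j}|\ge cg .
$$
By stationarity, $\mathbb E'[\mathbf 1_T(x_k)|v_k|^2]\le\mathbb E[\mathbf 1_T|v|^2]/\rho(T)$ for every $k$. Minkowski's inequality now gives $\mathbb E[\mathbf 1_T|v|^2]\ge cg^2\rho(T)$, which proves (14).

*Step 3 (conclusion).* Add (13) and (14) and use (1). The total error is at most $Cne^{-3g^2/8}+cg^2e^{-g^2/4}$, which is at most $e^{-g^2/8}$ by the hypothesis on $g$. This proves the first claim. The bound on $V(\alpha)$ follows because $\mathcal L_\alpha\ge J-J_*$, and policies with $\mathcal L_\alpha>\Delta$ satisfy it trivially. ∎
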